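# Private Specifications of Learnwares Can Amplify Model Leakage: A Sharp Law for Rounds of Gaussian Releases

Claude

*Autonomous unpublished manuscript*

## Abstract

A learnware pairs a model, usually trained without privacy protection, with a specification computed from the same data. Recent work gave conditions under which PAVE specifications are differentially private, and asked whether they strengthen attacks on the model. Its answer covers an attacker who knows all records but one. In this paper, we determine the *amplification risk* in the original inference game, where the other records are unknown and the target is chosen at random.

Suppose that $n$ records are independent, the model carries at most $b\ge1$ nats about them, and the specification consists of $T$ adaptive Gaussian mechanisms or well-conditioned PAVE sketches with total budget $\mu\ge n^{-1/2}$. First, we bound the risk by $\mu+4T^2\Psi_T$, where $\Psi_T=\mu\sqrt b\,(\mu^2n)^{-1/2^{T+1}}$. Second, for each fixed $T$ we construct learnwares with risk $\Omega(\min\{1,\Psi_T\})$, provided that $\mu\le1$ and that $\mu^2n$ and $b/\log n$ are large enough. The same construction uses $\lceil\log_2\log_2n\rceil$ private rounds to recover $n$ uniform bits from a model of $\mathrm{polylog}(n)/\mu^2$ bits. These constructions use artificial queries. Third, we prove that specifications computed from stable sums of gradients have risk $O(\mu+\sqrt{b/n})$ for any number of steps. Under explicit noise or non-degeneracy conditions, this covers subsampled DP-S-PAVE and noise-free trajectory-decoupled PAVE.

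## 1 Introduction

The learnware paradigm [Zhou, 2016; Zhou and Tan, 2024] lets users find and reuse trained models without seeing their training data. Each model is submitted with a specification, such as the parameter vector PAVE [Shi *et al.*, 2026]. Two artifacts thus leave the developer's hands. The model is typically not differentially private. The specification can be made private, but it is computed afterwards, from the same records and with the help of the model.

Lei *et al.* [2026] identified the resulting danger. They defined the *amplification risk* as the improvement that the specification brings to an attack on the model. They proved that compact PAVE is differentially private under a covariance-stability condition, and they introduced a noisy variant, DP-S-PAVE. They then bounded amplification in a game between two known neighbouring datasets.

This leaves the motivating case open. An attacker who knows all other records usually defeats a non-private model outright, so the specification has nothing to add. Such a model is safe only against attackers who are uncertain about the other records. For these attackers, observing the model makes the records dependent, and differential privacy (DP) gives weak protection under dependence. Indeed, Rogers *et al.* [2016] showed that a short non-private output, followed by a specially built $(\varepsilon,\delta)$-DP algorithm, can reveal a whole dataset. Their example does not tell us what happens with the Gaussian mechanisms that specifications use.

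In this work, we ask how much a model may leak before a Gaussian specification becomes dangerous. The answer depends on a quantity that privacy accounting ignores, namely the number of adaptive rounds. For independent records, our contributions are the following.

- We bound the amplification risk of any $T$ adaptive Gaussian mechanisms or well-conditioned PAVE sketches, with arbitrary queries. For fixed $T$ and a small budget $\mu$, the risk is small until the model carries about $\mu^{-2}(\mu^2n)^{1/2^T}$ nats. For a single compact PAVE release, this threshold is $\sqrt n/\mu$.
- We prove a matching lower bound for every fixed $T$, when $\mu^2n$ and $b/\log n$ are large enough. The construction shows that each round can square the non-private information that the next round exploits. About $\log_2\log n$ rounds are necessary and sufficient to reconstruct $n$ uniform bits from a polylogarithmic model at a small constant budget.
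- We prove that this growth cannot occur when the specification reads the data through stable sums. The model's leakage and the privacy budget then add, however many steps are taken. We verify the condition for both PAVE variants under explicit assumptions.

## 2 Preliminaries and Methodology

This section describes the releases that we study and the risks that we measure. Logarithms are natural unless a base is shown.

### 2.1 Background on Learnware Specifications

The developer holds $D=(z_1,\dots,z_n)\sim\pi=\pi_1\otimes\dots\otimes\pi_n$. Records lie in a finite set, and no bound depends on its size. We write $D\sim D'$ for datasets that differ in one record.

**The model.** The model view $H$ is any randomized function of $D$, together with any public randomness. We assume only that $I(D;H)\le b$, where $I$ denotes mutual information. This holds, for example, if $H$ takes at most $e^b$ values.

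**The specification.** The specification $R=(Y_1,\dots,Y_T)$ is produced in rounds. The query in round $t$ may depend arbitrarily on the history $(H,Y_1,\dots,Y_{t-1})$. Each round has a budget $\mu_t$ fixed in advance, and the *total budget* $\mu$ satisfies $\sum_t\mu_t^2\le\mu^2$.

**Definition 2.1** (Gaussian round). *A Gaussian round with budget $\mu_t$ has one of the following forms, for every history.*

*(i) Additive round. $Y_t=v(D)+Z$, where $Z$ is a fresh standard Gaussian vector and $\|v(D)-v(D')\|_2\le\mu_t$ for all $D\sim D'$.*

*(ii) Sketch round. $Y_t=\mathbf Q(D)\mathbf A^\top$, where $\mathbf Q(D)\in\mathbb R^{k\times m}$ and $\mathbf A\in\mathbb R^{r\times m}$ is a fresh secret matrix with i.i.d. $\mathcal N(0,1/r)$ entries. For some $s>0$ and all $D\sim D'$, the matrices $\mathbf\Sigma_D=\mathbf Q(D)\mathbf Q(D)^\top$ satisfy*
$$(1-\gamma)\mathbf\Sigma_{D'}\preceq\mathbf\Sigma_D\preceq(1+\gamma)\mathbf\Sigma_{D'},\qquad s^2\mathbf I\preceq\mathbf\Sigma_D\preceq\kappa s^2\mathbf I,\qquad \kappa\gamma\sqrt{2rk}\le\mu_t.\tag{1}$$

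For each fixed model, a sequence of additive rounds is $\mu$-Gaussian DP whatever the value of $T$ [Dong *et al.*, 2022]. A sketch round is the compact PAVE release of Lei *et al.* [2026, Theorem 3.5], with the spectral bounds of their Remark 3.6. Their Rényi parameter is about $rk\gamma^2/2$, so for bounded $\kappa$ it is of the order of the squared budget.

### 2.2 Formalization of the Risks

We use the inference game of Lei *et al.* [2026]. A uniformly random index $i$ is drawn. The adversary receives $i$, side information $\nu(z_i)$ and a view $V$, and tries to guess a target $\tau(z_i)$. Let $\mathrm{gain}(V)$ be the best success probability. The disclosure and amplification risks are
$$\mathrm{Risk}_{\rm dis}=\mathrm{gain}(R)-\mathrm{gain}(\varnothing),\qquad \mathrm{Risk}_{\rm amp}=\mathrm{gain}(H,R)-\mathrm{gain}(H).$$
Both are at most the *joint risk*
$$\mathrm{Risk}(H,R)=\mathrm{gain}(H,R)-\mathrm{gain}(\varnothing).$$

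Our upper bounds concern the joint risk and hold for all $\tau$ and $\nu$. Our lower bounds concern the amplification risk in the *bit game*, where $D$ is uniform on $\{\pm1\}^n$, $\tau(z)=z$, and $\nu$ is constant. A bit may represent a sensitive attribute, or indicate which of two known candidates is a member.

## 3 Amplification Laws for Gaussian Specifications

In this section, we characterize the worst-case risk of $T$ Gaussian rounds. Put
$$N=\mu^2n,\qquad \Psi_T=\mu\sqrt b\;N^{-1/2^{T+1}}.\tag{2}$$
Then $\Psi_0=\sqrt{b/n}$ is the scale of the model's own leakage, $\Psi_1=\sqrt{\mu b}/n^{1/4}$, and $\Psi_T\to\mu\sqrt b$ as $T$ grows.

**Theorem 3.1** (Upper bound). *Let the records be independent, let $I(D;H)\le b$ with $b\ge1$, and let $R$ consist of $T\ge1$ Gaussian rounds with total budget $\mu\ge n^{-1/2}$. Then*
$$\mathrm{Risk}(H,R)\le\mu+4T^2\,\Psi_T.\tag{3}$$

**Theorem 3.2** (Matching lower bound). *There is an absolute constant $C$ with the following property. Let $T\ge1$, $\mu\le1$, $N\ge C^T$ and $b\ge C\log n$. In the bit game, there are a model $H$ with at most $e^b$ values and $T$ Gaussian rounds with total budget $\mu$ such that*
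$$\mathrm{Risk}_{\rm amp}\ge C^{-T}\min\{1,\Psi_T\}.\tag{4}$$
*The rounds can all be additive, or they can all be sketches with $r=1$ and $\kappa=3$.*

In this range and for fixed $T$, the worst-case amplification risk is therefore $\Theta(\min\{1,\Psi_T\})$ whenever $\Psi_T\ge\mu$. Otherwise it is $O(\mu)$. Solving $\Psi_T=1$ gives the order of model information at which a small budget permits constant risk.

| Specification | Critical model information |
|---|---|
| Any number of sum-driven rounds (Section 4) | at least $n$ |
| One Gaussian round | $n^{1/2}\mu^{-1}$ |
| Two Gaussian rounds | $n^{1/4}\mu^{-3/2}$ |
| $T$ Gaussian rounds, $T$ fixed | $\mu^{-2}(\mu^2n)^{1/2^T}$ |

A polylogarithmic factor above the Gaussian thresholds, the whole dataset can be exposed.

**Theorem 3.3** (Exact reconstruction). *There is an absolute constant $C$ with the following property. Let $n\ge3$, $T\ge1$ and $n^{-1/2}\le\mu\le1$. In the bit game, there are a model of at most $C^T\mu^{-2}N^{1/2^T}\log^2n$ bits and $T$ Gaussian rounds of either type, with total budget $\mu$, from which $D$ is recovered with probability at least $1-(T+1)/n$.*

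*In particular, $T=\lceil\log_2\log_2n\rceil$ rounds and $\mathrm{polylog}(n)/\mu^2$ bits suffice. Conversely, for fixed $\mu\le1/4$ and a model of $\mathrm{polylog}(n)$ bits, recovery with probability $1-o(1)$ requires $(1-o(1))\log_2\log n$ rounds.*

**Remark 3.4** (Why each round squares the leakage). *The following picture guides both proofs. Suppose that the attacker aims for advantage $\eta$. With $a$ nats of non-private advice, the output of an $\eta$-DP computation can be made constant within Hamming distance about $a/\eta$ of the true dataset. A Gaussian round can then transmit about $(\mu a/\eta)^2$ nats of that output, which serve as advice for the next round. Hence $\mu^2a/\eta^2$ is squared in each round. The attack succeeds when the advice reaches $\eta^2n$, and this gives $\eta=\Psi_T$. Theorem 3.1 shows that no strategy does substantially better.*

**Remark 3.5** (Relation to the neighbouring-dataset guarantee). *Our constructions are DP for every fixed model, so Theorem 4.3 of Lei et al. [2026] applies to them. There is no contradiction, because that theorem takes as its baseline an attacker who knows all other records. Our results show that its conclusion does not transfer to the general inference game. They also show that a privacy accountant cannot determine the risk in that game: at a given total budget, additive specifications have the same Gaussian DP guarantee for every $T$.*

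## 4 Risk Analysis of Gradient-Based Specifications

The queries behind Theorems 3.2 and 3.3 are artificial. However, DP-S-PAVE takes far more than $\log\log n$ adaptive steps, so its safety needs a reason beyond its privacy guarantee. We now provide one.

### 4.1 An Additive Law for Sum-Driven Rounds

**Definition 4.1** (Sum-driven round). *A round with output laws $P_D$ is sum-driven with budget $\mu_t$ if the following holds for every history. There is a recursion in a Euclidean space, started at a point $\theta_0$ that does not depend on $D$,*
$$\theta_{j+1}=f_j(\theta_j)+\sum_{i=1}^n\psi_j(\theta_j,z_i),\qquad 0\le j<J,$$
*whose right-hand side is $1$-Lipschitz in $\theta_j$ for every $D$. The summands satisfy $\|\psi_j\|\le g_j$ for fixed $g_j>0$ with $\sum_jg_j\le\mu_t$. Finally, for all datasets $D,D'$, neighbouring or not,*
$$\mathrm{KL}(P_D\|P_{D'})\le\|\theta_J(D)-\theta_J(D')\|^2+\mu_t^2n.\tag{5}$$

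The recursion itself contains no noise, and its result may be a highly nonlinear function of the data.

**Theorem 4.2** (Additive law). *Let the records be independent and $I(D;H)\le b$. If $R$ consists of any number of sum-driven rounds with total budget $\mu$, then*
$$\sqrt{I(D;H,R)}\le\sqrt b+4\mu\sqrt n,\qquad \mathrm{Risk}(H,R)\le\sqrt{\frac b{2n}}+3\mu.\tag{6}$$

Thus sum-driven specifications obey the law of Section 3 with $\Psi_0$ in place of $\Psi_T$.

### 4.2 Consequences for the Two PAVE Variants

DP-S-PAVE applies DP-SGD [Abadi *et al.*, 2016] to $L$ layers. In each of $T$ steps, every record joins the batch independently with probability $q$. Each layer's per-record update is clipped to norm $c$, and Gaussian noise of standard deviation $\sigma c$ is added to the sum.

**Corollary 4.3** (DP-S-PAVE). *Let the records be independent, $I(D;H)\le b$ and $\sigma^2\ge L$. For every loss, possibly non-convex and dependent on $H$, the entire trajectory $R$ of DP-S-PAVE satisfies*
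$$\mathrm{Risk}(H,R)\le\sqrt{\frac b{2n}}+\frac{12\,q\sqrt{TL}}{\sigma}.$$

The bound is linear in $q$, so it retains the usual benefit of subsampling.

For trajectory-decoupled compact PAVE, we consider gradient descent followed by one secret sketch:
$$\mathbf W_{j+1}=\mathbf W_j-\frac\alpha n\sum_i\nabla\ell(\mathbf W_j;z_i,H),\qquad \mathbf Q(D)=\mathbf U^\top(\mathbf W_J-\mathbf W_0),\qquad R=\mathbf Q(D)\mathbf A^\top.$$
Here $\mathbf W_0$ and $\mathbf U$ are public, $\mathbf U$ has orthonormal columns, and $\mathbf A$ is as in Definition 2.1.

**Corollary 4.4** (Noise-free compact PAVE). *Let the records be independent and $I(D;H)\le b$. Suppose that $\|\nabla\ell\|_{\rm F}\le G$, that each gradient step is a $\varrho$-Lipschitz map, and that $\mathbf Q(D)\mathbf Q(D)^\top\succeq s^2\mathbf I$ with probability at least $1-\delta$. Then*
$$\mathrm{Risk}(H,R)\le\sqrt{\frac b{2n}}+\frac{6\sqrt r\,\alpha G}{ns}\sum_{j<J}\varrho^j+\delta.$$

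For a convex $\beta$-smooth loss and $\alpha\le2/\beta$, one may take $\varrho=1$ [Hardt *et al.*, 2016].

## 5 Related Work

Lei *et al.* [2024] analyzed the privacy of reduced-set specifications. Lei *et al.* [2026] introduced the two risks and the two PAVE mechanisms studied here. The privacy of Gaussian sketches goes back to Blocki *et al.* [2012] and was sharpened by Lev *et al.* [2025]. Hu *et al.* [2026] treat the expanded LoRA update. These sketching results compare neighbouring datasets and do not address a preceding non-private release.

The closest work comes from adaptive data analysis. Dwork *et al.* [2015] showed that pure DP and short outputs compose in any order. Rogers *et al.* [2016], building on De [2012], showed that this fails for approximate DP: a short output names an error-correcting code containing the data, and a private algorithm then reveals the codeword. Our lower bound develops their idea that advice creates stability. The new elements are its iteration through Gaussian rounds, the resulting exponents, and the matching upper bound. For $\rho$-concentrated DP, Bun and Steinke [2016] bound mutual information by $\rho n$ for independent records and by $\rho n^2$ in general. Lampert *et al.* [2026] bound the max-information of DP-SGD on independent samples. Conditioning on a model destroys this independence. The effect of dependence and of exact side information is also studied by Kifer and Machanavajjhala [2011] and Bai *et al.* [2026].

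Our proofs borrow several tools. The energy in Section 7.3 is a multiple of on-average KL privacy [Wang *et al.*, 2016]. Bounding transport by entropy dissipation follows Otto and Villani [2000]. The lower bound uses Poisson races [Li and El Gamal, 2018] and the exponential mechanism [McSherry and Talwar, 2007]. The additive law uses the I-MMSE identity [Guo *et al.*, 2005], in the manner of stochastic localization [Eldan, 2013]. Kernel bounds on smoothed Wasserstein distances, related to Lemma 7.8, appear in Nietert *et al.* [2021].

## 6 Concluding Remarks

For independent records, we have determined how far a fixed number of Gaussian releases can amplify the leakage of a model. The tolerable model information falls by repeated square roots as rounds are added, even when the privacy budget stays fixed. Specifications built from stable gradient sums avoid this effect.

Our bounds concern a random record and are informative only when $b\ll n$. The constants in (3) and (4) differ exponentially in $T$, and the lower-bound constructions are not computationally efficient. Corollary 4.4 does not cover training that depends on the secret matrix, or reuse of that matrix across separate releases.

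## Ethical Statement

This work is theoretical and uses no personal data. The attacks require deliberately constructed models and queries. They are given to show which guarantees a learnware dock can rely on.

## 7 Proofs

After some auxiliary facts, we prove the upper bound, then the lower bounds, and finally the results of Section 4.

### 7.1 Notation

We write $d$ for Hamming distance, $W_2$ for quadratic Wasserstein distance, and $\|\xi\|_{L^2}=(\mathbb E\xi^2)^{1/2}$. Unmarked norms are Euclidean or Frobenius norms. We restrict each coordinate to the support of $\pi_i$. For $X\sim\pi$, the dataset $X^{(i)}$ is obtained by resampling record $i$ independently. The term $\varepsilon$-DP means pure differential privacy.

### 7.2 Auxiliary Facts

**Lemma 7.1** (Information controls gain). *If the game is played on $X\sim\pi$ with view $V$, then $\mathrm{gain}(V)-\mathrm{gain}(\varnothing)\le\sqrt{I(X;V)/(2n)}$.*

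*Proof.* Replace $V$ by an independent copy. By Pinsker's inequality, the success probability at index $i$ changes by at most $\sqrt{I(X_i;V)/2}$. Independence of the records gives $\sum_iI(X_i;V)\le I(X;V)$. Average over $i$ and apply Jensen's inequality. □

**Lemma 7.2** (Gaussian covariances). *For symmetric matrices $\mathbf S,\mathbf S'\succeq s\mathbf I$ with $s>0$,*
$$\mathrm{KL}\big(\mathcal N(0,\mathbf S^2)\,\|\,\mathcal N(0,\mathbf S'^2)\big)\le\frac{2\|\mathbf S-\mathbf S'\|^2}{s^2},\qquad \|\mathbf S-\mathbf S'\|\le\frac{\|\mathbf S^2-\mathbf S'^2\|}{2s}.$$

*Proof.* Put $\mathbf\Delta=\mathbf S-\mathbf S'$. The sum of the divergences in the two directions is
$$\tfrac12\|\mathbf S'^{-1}\mathbf S-\mathbf S'\mathbf S^{-1}\|^2=\tfrac12\|\mathbf S'^{-1}\mathbf\Delta+\mathbf\Delta\mathbf S^{-1}\|^2\le2\|\mathbf\Delta\|^2/s^2.$$
The second claim follows from $\langle\mathbf S^2-\mathbf S'^2,\mathbf\Delta\rangle=\langle\mathbf S\mathbf\Delta+\mathbf\Delta\mathbf S',\mathbf\Delta\rangle\ge2s\|\mathbf\Delta\|^2$. □

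**Lemma 7.3** (Splitting a round). *Fix the history. Up to a known rescaling, a Gaussian round has the law of $F(D,\omega)+Z$, where $\omega$ and $Z$ are fresh independent standard Gaussians and:*

*(a) the laws of $F(x,\omega)$ and $F(x',\omega)$ have KL divergence at most $\mu_t^2$ for all $x\sim x'$;*

*(b) $\frac12\mathbb E\|F(x,\omega)-F(x',\omega)\|^2\le\mu_t^2\,d(x,x')^2$ for all $x,x'$.*

*Proof.* By Minkowski's inequality, it suffices to prove (b) for neighbours. For an additive round, scale by $\sqrt2$ and take $F(x,\omega)=\sqrt2\,v(x)+\omega$.

For a sketch round, scale so that the $r$ independent columns have covariance $2\mathbf\Sigma_x/s^2$. Take $F(x,\omega)=\mathbf S_x\omega$, where $\mathbf S_x=(2\mathbf\Sigma_x/s^2-\mathbf I)^{1/2}\succeq\mathbf I$ and $\omega\in\mathbb R^{k\times r}$. For neighbours, Lemma 7.2 and (1) give
$$\|\mathbf S_x-\mathbf S_{x'}\|\le\|\mathbf\Sigma_x-\mathbf\Sigma_{x'}\|/s^2\le\kappa\gamma\sqrt k.$$
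The quantities in (a) and (b) are both at most $2r\|\mathbf S_x-\mathbf S_{x'}\|^2\le\mu_t^2$. □

### 7.3 Trading Advice for Distance

Our main tool replaces the dataset by a nearby one, with respect to which non-private advice looks private on average. For $X\sim\pi$ and a view $V$, define the *energy*
$$\mathcal E(X;V)=\sum_{i=1}^n\mathbb E\,\mathrm{KL}\big(K_X\,\|\,K_{X^{(i)}}\big),$$
where $K_x$ is the law of $V$ given $X=x$.

For a probability density $f$ with respect to $\pi$, put $\mathrm{Ent}(f)=\mathbb E_\pi f\log f$ and
$$\mathcal D(f)=\sum_i\mathbb E_\pi\Big[f(X)\log\frac{f(X)}{f(X^{(i)})}\Big]=\sum_i\mathbb E_\pi\Big[\big(f(X)-f(X^{(i)})\big)_+\log\frac{f(X)}{f(X^{(i)})}\Big].\tag{7}$$
The two sums agree because $(X,X^{(i)})$ is exchangeable. Let $f_V$ be the posterior density of $X$ given $V$. Bayes' rule gives
$$I(X;V)=\mathbb E\,\mathrm{Ent}(f_V),\qquad \mathcal E(X;V)=\mathbb E\,\mathcal D(f_V).$$

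Let $\mathsf E_i$ average a function over coordinate $i$. The operator $\mathsf P_u=\exp\big(u\sum_i(\mathsf E_i-\mathrm{Id})\big)$ resamples each coordinate with probability $1-e^{-u}$.

**Lemma 7.4** (Properties of the energy).

*(a) $I(X;V)\le\mathcal E(X;V)$.*

*(b) Suppose that, for every value of $V$, the conditional laws of $Y$ at neighbouring values of $X$ have KL divergence at most $\rho$. Then $\mathcal E(X;V,Y)\le\mathcal E(X;V)+n\rho$.*

*(c) $\mathrm{Ent}(f)-\mathrm{Ent}(\mathsf P_uf)=\int_0^u\mathcal D(\mathsf P_tf)\,dt$, and $\mathcal D(\mathsf P_tf)$ is non-increasing for $t\ge0$.*

*Proof.* Independence gives $I(X;V)\le\sum_iI(X_i;V\mid X_{-i})$. Convexity of KL bounds each summand by the corresponding term of $\mathcal E$, which proves (a). Part (b) is the chain rule for KL.

The identity in (c) follows by differentiation, since $\mathsf P_tf>0$ for $t>0$. The $i$-th term of $\mathcal D(f)$ equals $\mathbb E_\pi(f-\mathsf E_if)(\log f-\log\mathsf E_if)$. This is the symmetrized KL divergence between $f\pi$ and $(\mathsf E_if)\pi$. Since $\mathsf P_t$ commutes with $\mathsf E_i$, data processing gives monotonicity. □

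**Lemma 7.5** (Smoothing). *Let $X\sim\pi$ and $V=(U,A)$, with $\mathcal E(X;U)\le e$ and $I(X;A\mid U)\le a$ for some $a>0$. For every $h>0$, one can generate $\widetilde X\sim\pi$ from $(X,V)$ and fresh randomness so that*
$$\mathcal E(\widetilde X;V)\le e+h,\qquad \|d(X,\widetilde X)\|_{L^2}\le w+\sqrt w,\qquad\text{where } w=\frac ah\sqrt{n(e+h)}.$$

*Proof.* Put $u=a/h$ and $f_t=\mathsf P_tf_V$. We have $\mathbb E\,\mathrm{Ent}(f_0)\le I(X;U)+a$. Since $f_U=\mathbb E[f_V\mid U]$, convexity and Lemma 7.4(c) give
$$\mathbb E\,\mathrm{Ent}(f_u)\ge\mathbb E\,\mathrm{Ent}(\mathsf P_uf_U)\ge I(X;U)-ue.$$
Subtracting these bounds yields
$$\int_0^u\mathbb E\,\mathcal D(f_t)\,dt\le ue+a=u(e+h).\tag{8}$$
By monotonicity, $\mathbb E\,\mathcal D(f_u)\le e+h$.

It remains to reach the density $f_u$ while changing few records. Given $V$, start a Markov jump process at $X$. At time $t>0$, let it move from $x$ to the dataset $x'$ obtained by replacing $x_i$ with $z$ at rate
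$$\pi_i(z)\,\big(1-f_t(x')/f_t(x)\big)_+.$$
Under the law $f_t\pi$, the net flow from $x$ to $x'$ is $\pi(x)\pi_i(z)(f_t(x)-f_t(x'))$. This is also the net flow of the resampling process. The rates are bounded, so uniqueness for the forward equation shows that the process has law $f_t\pi$ given $V$.

Let $\widetilde X$ be its state at time $u$. Since $\mathbb Ef_u=1$, we have $\widetilde X\sim\pi$, and $\mathcal E(\widetilde X;V)=\mathbb E\,\mathcal D(f_u)\le e+h$.

Let $\Lambda_t$ be the total jump rate at the current state. By Cauchy–Schwarz, the inequality $1-y\le\log(1/y)$, and (7),
$$\mathbb E[\Lambda_t^2\mid V]\le n\sum_i\mathbb E_\pi\Big[f_t(X)\Big(1-\frac{f_t(X^{(i)})}{f_t(X)}\Big)_+^2\Big]\le n\,\mathcal D(f_t).$$
Hence, by (8), $S=\int_0^u\Lambda_t\,dt$ satisfies $\mathbb ES^2\le nu^2(e+h)=w^2$. The number $J$ of jumps has compensator $S$, so $\mathbb E(J-S)^2=\mathbb ES\le w$. Since $d(X,\widetilde X)\le J$, the distance bound follows. □

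### 7.4 Proof of Theorem 3.1

Put
$$\vartheta=N^{1/2^T}\ge1,\qquad a_t=b\,\vartheta^{2^t-1},\qquad h=\frac NT+\frac{8T^3Nb}{\vartheta}.$$
Then $1\le a_0\le\dots\le a_T$, $a_{t+1}=\vartheta a_t^2/b$, and $a_T=Nb/\vartheta=n\Psi_T^2$. If $h>n$, then $\mu^2+8T^3\Psi_T^2>1$ and (3) is trivial. So assume $h\le n$, and put $\lambda=\sqrt{2Tn/h}\ge1$.

For $0\le t<T$, we construct a view $V_t$ containing $(H,Y_1,\dots,Y_t)$ and an auxiliary dataset $X_t\sim\pi$ such that
$$\mathcal E(X_t;V_t)\le(t+1)h+n\sum_{j\le t}\mu_j^2,\qquad s_t:=\|d(D,X_t)\|_{L^2}\le2(t+1)\lambda a_t.\tag{9}$$
By the choice of $h$, the second bound implies
$$\mu^2s_t^2\le8T^3Na_t^2/h\le a_{t+1}.\tag{10}$$
Every use of Lemma 7.5 below has $a=a_t$ and $e+h\le Th+N\le2Th$. Thus $w\le\lambda a_t$, and the dataset moves by at most $2\lambda a_t$ in $L^2$.

**Initial step.** Take $V_0=H$. Apply Lemma 7.5 to $X=D$, with $U$ constant and $A=H$. This gives (9) for $t=0$.

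**One round.** Suppose that (9) holds at $t-1$, where $1\le t\le T$. Use Lemma 7.3 to write the rescaled release as $Y_t=F(D,\omega)+Z$, with $\omega,Z$ independent of everything constructed so far. This preserves the true joint law of $(D,H,Y_1,\dots,Y_t)$. Define
$$U_t=\big(V_{t-1},\,F(X_{t-1},\omega)\big),\qquad V_t=(U_t,Y_t).$$
Lemmas 7.3(a) and 7.4(b) give
$$\mathcal E(X_{t-1};U_t)\le th+n\sum_{j\le t}\mu_j^2.\tag{11}$$
The law $\mathcal N(F(X_{t-1},\omega),\mathbf I)$ is determined by $U_t$. Using it as a reference law for $Y_t$, and applying Lemma 7.3(b) and (10), we obtain
$$I(X_{t-1};Y_t\mid U_t)\le\tfrac12\mathbb E\|F(D,\omega)-F(X_{t-1},\omega)\|^2\le\mu^2s_{t-1}^2\le a_t.\tag{12}$$
If $t<T$, apply Lemma 7.5 to $X_{t-1}$ with $U=U_t$ and $A=Y_t$. The resulting $X_t$ satisfies (9), by (11) and the triangle inequality.

**Conclusion.** Lemma 7.4(a), together with (11) and (12) at $t=T$, gives
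$$I(X_{T-1};V_T)\le Th+N+a_T\le2N+9T^4n\Psi_T^2.$$
At a random index, $D$ and $X_{T-1}$ differ with probability at most $s_{T-1}/n$. By (10), this is at most $\Psi_T/\sqrt N\le\Psi_T$. So any attack on $D$ is also an attack on $X_{T-1}$, with success probability lower by at most $\Psi_T$. Lemma 7.1 now yields
$$\mathrm{Risk}(H,R)\le\sqrt{\mu^2+\tfrac92T^4\Psi_T^2}+\Psi_T\le\mu+4T^2\Psi_T.\qquad\square$$

### 7.5 Proofs of the Lower Bounds

In this subsection, $x$ is uniform on $\{\pm1\}^n$ and $n\ge3$. The next lemma replaces a message by a much shorter message followed by one Gaussian round.

**Lemma 7.6** (Square-root reduction). *Let $M$ be an $\varepsilon$-DP mechanism with outputs in $[J]$, let $\varphi(x,j)\in[0,1]$ be a payoff, and let $0<\mu_0\le1$. There exist an $8\varepsilon$-DP mechanism $M'$ with outputs in $[J']$, a Gaussian round $Y$ of budget $\mu_0$ whose query depends on the output of $M'$, and a decoder $\hat\jmath(Y)$, such that*
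$$\mathbb E\,\varphi(x,\hat\jmath(Y))\ge\mathbb E\,\varphi(x,M(x))-\frac1n,\qquad \log(nJ')\le C_0\max\Big\{\frac{\varepsilon\sqrt{\log(nJ)}}{\mu_0},\,\log n\Big\}.$$
*Here $C_0\ge1$ is absolute. The round can be additive, or a sketch with $r=1$ and $\kappa=3$.*

*Proof.* By pure DP, we may discard outputs of probability zero. For a large absolute constant $C'$, set
$$k=\lceil C'\log(nJ)\rceil,\qquad \Gamma=\max\{80\varepsilon\sqrt k/\mu_0,\ 2\log(12n)\},\qquad J'=\lceil e^{2\Gamma}\rceil.$$
These choices give the stated bound on $J'$.

**Races.** A *table* $u$ consists of an independent unit-rate Poisson process for each $j\in[J]$. On input $x$, divide the arrival times of process $j$ by $\Pr[M(x)=j]$, and merge the processes. The result is a unit-rate Poisson process whose labels are i.i.d. with the law of $M(x)$, independently of the times.

Let $t_1<t_2$ be its first two arrivals. Let the *winner* $j_u(x)$ be the first label, and let the *gap* be $g_u(x)=\log(t_2/t_1)$. Since $t_1/t_2$ is uniform, the gap is a standard exponential variable. It is independent of the winner.

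Let $t^{(j)}$ be the first arrival with label $j$, and put
$$m_{u,j}(x)=\big(\log t_2-\log t^{(j)}\big)_+=g_u(x)\,\mathbf 1\{j_u(x)=j\}.$$
Changing one record multiplies every arrival time by a factor in $[e^{-\varepsilon},e^{\varepsilon}]$. Hence $g_u$ and each $m_{u,j}$ change by at most $2\varepsilon$.

**The shorter message.** Draw independent tables $u_1,\dots,u_{J'}$. Let $M'(x)$ choose $l$ with probability proportional to $\exp(2\min\{g_{u_l}(x),\Gamma\})$. For any fixed tables, this is $8\varepsilon$-DP. The choice depends only on the gaps. Therefore, averaged over the tables, the winner of the chosen table has exactly the law of $M(x)$.

By Chebyshev's inequality, at least $J'e^{-\Gamma}/2$ tables have gap at least $\Gamma$, except with probability $4e^{-\Gamma}$. Their total weight is then at least $J'e^{\Gamma}/2$. Tables with gap below $\Gamma/4$ have total weight at most $J'e^{\Gamma/2}$. So the chosen gap is below $\Gamma/4$ with probability at most $6e^{-\Gamma/2}\le1/(2n)$.

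**The round.** Draw independent uniform codewords $w_1,\dots,w_J\in\{\pm1\}^k$. For the chosen table $u$, define
$$v(x)=\sum_j\min\{1,\,4m_{u,j}(x)/\Gamma\}\,w_j.$$
At most one term is non-zero at each $x$. Thus $v(x)\in[-1,1]^k$, and for all neighbours
$$\|v(x)-v(x')\|_\infty\le\gamma:=16\varepsilon/\Gamma\le\mu_0/(5\sqrt k).$$
The additive round $v(x)+Z$ therefore has budget $\mu_0$. So does the sketch with $r=1$ and $\mathbf Q(x)=\mathrm{diag}(\sqrt{2+v(x)})$. Indeed, it satisfies (1) with $s=1$ and $\kappa=3$, because $3\gamma\sqrt{2k}\le\mu_0$.

**Decoding.** If the gap is at least $\Gamma/4$, then $v(x)$ is the winner's codeword. Its coordinates pass independently through a fixed binary channel. The two output laws are $\mathcal N(\pm1,1)$ in the additive case, and $\mathcal N(0,1)$ and $\mathcal N(0,3)$ in the sketch case.

Let $\beta<1$ be their Bhattacharyya coefficient. Averaged over the codewords, the union bound shows that maximum-likelihood decoding errs with probability at most $J((1+\beta)/2)^k$. This is at most $1/(2n)$ for large $C'$.

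The payoff inequality thus holds on average over the tables and codewords. Fix a realization for which it holds. □

**Iterating the reduction.** Start from an $\varepsilon$-DP mechanism $M_T$ with $J_T$ outputs and a payoff $\varphi_T$, and suppose that $\log(nJ_T)\le\varepsilon^2n$. For $t=T,\dots,1$, apply Lemma 7.6 to $(M_t,\varphi_t)$ with $\mu_0=\mu/\sqrt T$. This defines $M_{t-1}$, round $t$ and its decoder. Let $\varphi_{t-1}(x,l)$ be the expected value of $\varphi_t$ at the decoded index, when round $t$ is run on $x$ with message $l$.

The model is $H=M_0(x)$. Round $1$ uses the message $H$, and round $t+1$ uses the message decoded from round $t$. The final decoded index has expected payoff at least
$$\mathbb E\,\varphi_T(x,M_T(x))-T/n.\tag{13}$$

To bound the size of the model, put $\ell_t=\log(nJ_t)$ and $\zeta=C_08^T\sqrt T\,\varepsilon/\mu$. Then $\ell_{t-1}\le\max\{\zeta\sqrt{\ell_t},\,C_0\log n\}$. Dividing by $\zeta^2$ and iterating gives
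$$\ell_0\le\max\big\{\zeta^2(\ell_T/\zeta^2)^{1/2^T},\ \zeta^2,\ C_0\log n\big\}.$$
We have $\ell_T/\zeta^2\le N$ and $N\ge1$. Hence, for an absolute constant $C_1$,
$$\log J_0\le\max\big\{C_1^T\varepsilon^2\mu^{-2}N^{1/2^T},\ C_1\log n\big\}.\tag{14}$$

**Proof of Theorem 3.2.** Let $c=1/(112\sqrt{C_1})$ and $\eta=c^T\min\{1,\Psi_T\}$. Since $n\ge N\ge C^T$ and $b\ge\log n$,
$$\eta^2n=c^{2T}\min\{n,\ bN^{1-1/2^T}\}\ge(c^2\sqrt C)^T\log n.\tag{15}$$
By taking $C$ large, we may assume that $\eta^2n/\log n$ exceeds any required absolute constant.

Draw $J_T=\lceil n^2e^{4\eta^2n}\rceil$ independent uniform vectors $y_j\in\{\pm1\}^n$. The method of types gives
$$\Pr[\langle y_j,x\rangle\ge\eta n]\ge e^{-4\eta^2n}/(n+1).$$
So some $j$ satisfies this inequality with probability at least $1-1/n$. We may therefore fix the vectors so that $\mathbb E\max_j\langle y_j,x\rangle\ge\eta n-2$.

Let $M_T$ choose $j$ with probability proportional to $\exp(28\eta\langle y_j,x\rangle)$. It is $\varepsilon$-DP with $\varepsilon=112\eta$. Also $\log J_T\le7\eta^2n$ and $\log(nJ_T)\le\varepsilon^2n$. Its expected score is within $\log J_T/(28\eta)\le\eta n/4$ of the maximum, and hence is at least $\eta n/2$.

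Let $\varphi_T(x,j)$ be the fraction of coordinates on which $y_j$ agrees with $x$. By (13),
$$\mathrm{gain}(H,R)\ge\tfrac12+\eta/4-T/n.$$
By (14) and the choice of $c$, we have $\log J_0\le b$. Moreover, (14) and (15) give, for large $C$,
$$\frac{\log J_0}n\le\max\Big\{\frac{112^2C_1^T\eta^2}{\sqrt N},\ \frac{C_1\log n}n\Big\}\le\frac{\eta^2}{128}.$$
Lemma 7.1 then yields $\mathrm{gain}(H)\le\frac12+\eta/16$. Finally, $T/n\le\eta/16$, since $\eta\ge n^{-1/2}$ and $n\ge C^T$. Therefore $\mathrm{Risk}_{\rm amp}\ge\eta/8$, which proves (4) for large $C$. □

**Proof of Theorem 3.3.** Let $M_T$ flip each bit of $x$ independently with probability $n^{-2}$. It has $2^n$ outputs and is $\varepsilon$-DP with $\varepsilon=2\log n$, so $\log(nJ_T)\le\varepsilon^2n$. It returns $x$ with probability at least $1-1/n$. Take $\varphi_T$ to be the indicator of exact recovery. Equations (13) and (14) give the first claim.

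For $T=\lceil\log_2\log_2n\rceil$, we have $N^{1/2^T}\le2$ and $C^T=\mathrm{polylog}(n)$.

For the converse, suppose that $T\le(1-\xi)\log_2\log n$ for a fixed $\xi>0$. Then $N^{1/2^T}\ge\exp(\Omega(\log^\xi n))$, so $T^2\Psi_T\to0$. Theorem 3.1 gives $\mathrm{gain}(H,R)\le3/4+o(1)$, which rules out recovery with probability $1-o(1)$. □

### 7.6 Proof of the Additive Law

The key fact is that a noisy sum cannot reveal much about the dataset without revealing something about individual records.

**Lemma 7.7** (Joint information from marginal information). *Let $D$ have any law, not necessarily a product. Let $S=\sum_i\psi(z_i)$ with $\|\psi\|\le g$, and let $O=S+Z$. Then*
$$\mathbb E\|S-\mathbb E[S\mid O]\|^2\le2I(D;O),\qquad I(D;O)\le g\sqrt{\frac n2\sum_iI(z_i;O)}.$$

*Proof.* Put $O_u=\sqrt u\,S+Z$ and $e_u=S-\mathbb E[S\mid O_u]$. The I-MMSE identity [Guo *et al.*, 2005] states that
$$I(D;O)=\frac12\int_0^1\mathbb E\|e_u\|^2\,du.$$
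The integrand is non-increasing, which proves the first claim.

Apply the identity conditionally on $z_i$ and subtract. With $e_{u,i}=\mathbb E[e_u\mid O_u,z_i]$, this gives $I(z_i;O)=\frac12\int_0^1\mathbb E\|e_{u,i}\|^2du$. By orthogonality and Cauchy–Schwarz,
$$\mathbb E\|e_u\|^2=\mathbb E\langle e_u,S\rangle=\sum_i\mathbb E\langle e_{u,i},\psi(z_i)\rangle\le g\sqrt{n\sum_i\mathbb E\|e_{u,i}\|^2}.$$
Integrate over $u$ and apply Jensen's inequality. □

**Proof of Theorem 4.2.** We enlarge the adversary's view by inserting auxiliary observations before each round. Fix a round $t$ and set $\hat\theta_0=\theta_0$. For $j=0,\dots,J-1$, define
$$S_j=\sum_i\psi_j(\hat\theta_j,z_i),\qquad O_j=\sqrt{\mu_t/g_j}\;S_j+Z_j,\qquad \hat\theta_{j+1}=f_j(\hat\theta_j)+\hat S_j.$$
Here $Z_j$ is fresh standard Gaussian noise, and $\hat S_j$ is the conditional mean of $S_j$ given all observations up to and including $O_j$.

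Conditioning on the enlarged view before $O_j$, put
$$I_{t,j}=I(D;O_j\mid\text{past}),\qquad M_{t,j}=\sum_iI(z_i;O_j\mid\text{past}).$$
Apply Lemma 7.7 for each value of the past, and then average. This gives
$$\frac{\mu_t}{g_j}\,\mathbb E\|S_j-\hat S_j\|^2\le2I_{t,j},\qquad I_{t,j}\le\sqrt{\mu_tg_j\,nM_{t,j}/2}.\tag{16}$$
The recursion is $1$-Lipschitz, so $\|\theta_J(D)-\hat\theta_J\|\le\sum_j\|S_j-\hat S_j\|$. By Cauchy–Schwarz and (16),
$$\mathbb E\|\theta_J(D)-\hat\theta_J\|^2\le2\sum_jI_{t,j}.$$

Let $D'$ be a conditionally independent copy of $D$, given the enlarged view before $Y_t$. Convexity of KL and (5) yield
$$I(D;Y_t\mid\text{past})\le\mathbb E\,\mathrm{KL}(P_D\|P_{D'})\le2\,\mathbb E\|\theta_J(D)-\hat\theta_J\|^2+\mu_t^2n\le4\sum_jI_{t,j}+\mu_t^2n.$$

Let $K$ be the mutual information between $D$ and the entire enlarged view. It is finite because the record space is finite. The chain rule and independence of the records give $\sum_{t,j}M_{t,j}\le K$. Also $\sum_{t,j}\mu_tg_j\le\mu^2$. Summing over rounds and using (16), we obtain
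$$K\le b+\mu^2n+5\sum_{t,j}I_{t,j}\le b+\mu^2n+5\mu\sqrt{nK/2}.$$
Solving this quadratic inequality gives $\sqrt K\le\sqrt b+4\mu\sqrt n$. Since $I(D;H,R)\le K$, Lemma 7.1 completes the proof. □

### 7.7 Verifying the Condition for PAVE

**Lemma 7.8** (Subsampled Gaussian steps are sum-driven). *Let $\|x(z)\|^2\le a\le1$, and let $\xi_i$ be independent Bernoulli$(q)$ variables. The release $\sum_i\xi_ix(z_i)+Z$ is sum-driven with budget $4q\sqrt a$.*

*Proof.* Write $x_i=x(z_i)$ and $x_i'=x(z_i')$. Split $Z=Z_1+Z_2$ into independent $\mathcal N(0,\mathbf I/2)$ vectors. Let $B_D$ be the law of $\sum_i\xi_ix_i+Z_1$. Adding $Z_2$ to an optimal coupling and using convexity of KL gives
$$\mathrm{KL}(P_D\|P_{D'})\le W_2(B_D,B_{D'})^2.\tag{17}$$

**Poisson multiplicities.** Since $1-e^{-q}\le q$, we can couple $\xi_i$ with $\tilde\xi_i\sim\mathrm{Poisson}(q)$ so that $\tilde\xi_i\ge1$ implies $\xi_i=1$. The differences $\xi_i-\tilde\xi_i$ are independent and centered, with variance $q^2$. Replacing every $\xi_i$ by $\tilde\xi_i$ therefore moves $B_D$ by at most $q\sqrt{na}$ in $W_2$.

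**Interpolation.** For $u\in[0,1]$, form a sum $S_u$ in which the $x_i$ have independent Poisson$((1-u)q)$ multiplicities and the $x_i'$ have independent Poisson$(uq)$ multiplicities. Define
$$\phi_x(w)=x\int_0^1\exp\big(2t\langle w,x\rangle-t^2\|x\|^2\big)\,dt,$$
regarded as an element of $L^2$ of the law of $Z_1$. A Gaussian integral gives
$$\|\phi_x\|^2=\|x\|^2\int_0^1\!\!\int_0^1e^{2tt'\|x\|^2}dt\,dt'\le\frac{e^{2a}-1}2\le\frac{16a}5.$$

Let $f$ be smooth and compactly supported. The integrand in $\phi_x$ is the density ratio of $Z_1+tx$ to $Z_1$, so
$$\mathbb E\big[f(S_u+Z_1+x)-f(S_u+Z_1)\big]=\mathbb E\langle\nabla f(S_u+Z_1),\phi_x(Z_1)\rangle.$$
Put $\Delta=q\sum_i(\phi_{x_i'}-\phi_{x_i})$. Differentiating the Poisson probabilities yields
$$\frac{d}{du}\mathbb Ef(S_u+Z_1)=\mathbb E\langle\nabla f(S_u+Z_1),\Delta(Z_1)\rangle.$$
Thus the laws of $S_u+Z_1$ solve the continuity equation with velocity $\mathbb E[\Delta(Z_1)\mid S_u+Z_1]$. Its $L^2$ norm is at most $\|\Delta\|$.

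For a weakly continuous solution with finite second moments, the $W_2$ distance between the endpoints is at most the time integral of this norm [Ambrosio *et al.*, 2008, Theorem 8.3.1]. Combining this with (17) and the triangle inequality,
$$\mathrm{KL}(P_D\|P_{D'})\le\big(\|\Delta\|+2q\sqrt{na}\big)^2\le5\|\Delta\|^2+5q^2an.$$
This is (5) with $J=1$ and $\theta_1(D)=\sum_i\sqrt5\,q\,\phi_{x(z_i)}$. Each summand has norm at most $4q\sqrt a$. The finitely many possible summands embed isometrically in a Euclidean space, through the square root of their Gram matrix. □

**Proof of Corollary 4.3.** Fix the history, concatenate the clipped updates of the $L$ layers, and divide by $\sigma c$. Each step then has the form in Lemma 7.8 with $a=L/\sigma^2$. The total budget is $4q\sqrt{TL}/\sigma$, and Theorem 4.2 applies. □

**Proof of Corollary 4.4.** Let $\mathbf S_D$ be $(\mathbf Q(D)\mathbf Q(D)^\top)^{1/2}$ with all eigenvalues below $s$ raised to $s$. Replace $R$ by $r$ independent columns with law $\mathcal N(0,\mathbf S_D^2/r)$. This changes the law of $(D,H,R)$ by at most $\delta$ in total variation.

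The map $\mathbf Q\mapsto(\mathbf Q\mathbf Q^\top)^{1/2}$ is $\sqrt2$-Lipschitz in Frobenius norm [Araki and Yamagami, 1981]. Raising the eigenvalues is the projection onto the convex set $\{\mathbf S\succeq s\mathbf I\}$, and is therefore $1$-Lipschitz. By Lemma 7.2, the modified release satisfies
$$\mathrm{KL}(P_D\|P_{D'})\le\frac{4r}{s^2}\,\|\mathbf W_J(D)-\mathbf W_J(D')\|^2.$$
Set $\theta_j=(2\sqrt r/s)\,\varrho^{J-j}\,\mathbf W_j$. This recursion satisfies Definition 4.1 with $g_j=2\sqrt r\,\alpha G\varrho^{J-j-1}/(ns)$. Apply Theorem 4.2 with $\mu=\sum_jg_j$, and add $\delta$. □

### 7.8 Summary of the Proof Chain

Lemma 7.5 converts non-private advice into Hamming distance, and Lemma 7.3 converts that distance into advice for the next round at quadratic cost. Iterating the two gives Theorem 3.1. Lemma 7.6 realizes the same conversion in reverse, which gives Theorems 3.2 and 3.3. For sums, Lemma 7.7 ties joint information to information about individual records, and this yields Theorem 4.2. Lemmas 7.8 and 7.2 place the two PAVE variants in that class.
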